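# Retrieval Bounds for Filtered Semantic Search via Spherical Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does adding a filter direction to a query rarely bring back unrelated documents? The paper *Filtered Semantic Search via Vector Arithmetic* answers this in a $d$-dimensional Gaussian model with three parameters in $[0,4/5]$, $n$ irrelevant documents and at least $k$ relevant ones. Its main theorem bounds the expected number of irrelevant top-$k$ results by $0.943^{d-1}kn$. We give a short geometric proof of this bound, over the whole parameter range, when vectors are normalized to unit length as in that paper's method, and also when they are ranked by dot product. The proof uses no $\chi^2$ distributions or moment generating functions, and its only tail estimate compares the volumes of two balls. For Euclidean distance between unnormalized vectors, which the original proof uses, we show that the stated bound is false. For that distance we determine exactly which parameters satisfy it, and prove that the best base valid for all parameters is $40/41$.

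## 1 Introduction

A vector search engine returns the $k$ documents whose embeddings are closest to that of a query. *Filtered Semantic Search via Vector Arithmetic*, henceforth FSS, imposes a filter such as a brand or a color by adding a learned direction to the query embedding. Its Theorem 1 says that, in a Gaussian model with $n$ irrelevant documents, at most $0.943^{d-1}kn$ of them are retrieved in expectation.

That statement does not name a distance. FSS adopts unit-norm vectors as a standing convention. Its proof instead uses Euclidean distances between unnormalized vectors, with a footnote saying that the normalizing factors cancel. They do not: **the theorem is true for normalized vectors and false for unnormalized Euclidean distance.** The second reading therefore has no proof at full strength. We prove the first in full, and the second for all parameter values at which it is true.

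Both proofs show that an incorrect ranking forces a standard Gaussian vector into a cone. For normalized vectors, the part of this cone inside the unit ball fits in a ball of radius $\sqrt{8/9}<0.943$, which accounts for the constant. In the model of FSS, with parameters in $[0,4/5]$ and at least $k$ relevant documents, we obtain:

1. An elementary proof of the bound $0.943^{d-1}kn$ for normalized search (Theorem 1) and for dot product search (Theorem 3a).
2. For unnormalized Euclidean search, the bound $(40/41)^{d+1}kn$, whose base is optimal, and the exact set of parameters for which the original bound survives (Theorem 3b, c).
3. A counterexample to the unnormalized Euclidean reading in dimension $384$ (Section 5).

## 2 Background and Related Work

The only earlier argument for the theorem that we know is the one in FSS. It identifies two squared distances as scaled $\chi^2(d)$ variables, replaces them by independent $\chi^2(d-1)$ variables, computes the moment generating function of their difference, and applies a Chernoff bound. The replacement is not an identity in distribution, since it changes the mean of the difference. The argument also needs
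$$\frac{\sigma^2+(\lambda-\gamma)^2}{2+\lambda^2}\le\frac12, \tag{1}$$
in the notation of Section 3. The left side equals $16/25$ at the admissible point $\lambda=0$, $\gamma=\sigma=4/5$. Our argument dispenses with all four steps.

Our tools are classical. Analyzing a Gaussian decoding error through bisecting hyperplanes, cones and a union bound is standard in coding theory; see Shannon (1959). Lemma 2 and its proof are the spherical cap estimate in Ball (1997, proof of Lemma 2.2); see also Tkocz (2012).

The work closest to our unnormalized analysis concerns the probability that a random projection flips the sign of a dot product. Durrant & Kabán (2013) computed this probability exactly, and Kabán & Durrant (2017, Lemma 1.1) give a simplified proof. Tadić et al. (2024, Theorem 3.1) express it as a Student $t$ tail by a rotation argument and apply it to ranking. Identity (3) below is this known formula written as the measure of a cap. We include proofs of both borrowed facts. What we add is their application to the FSS model, in particular the reduction of normalized search to a single cap, and the correction of the Euclidean statement.

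## 3 Method

**Problem** Fix integers $d,k,n\ge1$ and parameters $\lambda,\gamma,\sigma\in[0,4/5]$. Call a random vector *standard* if its law is $\mathcal N(0,I)$. The query embedding $v_q$ and filter direction $\nu_f$ are independent standard vectors in $\mathbb R^d$. The corpus has two parts.

- The set $D$ contains $n$ *irrelevant* vectors, each a fresh independent standard vector $z$.
- The set $R$ contains at least $k$ *relevant* vectors, each of the form $y=v_q+\gamma\nu_f+\sigma\xi$ for a fresh independent standard vector $\xi$.

We run an exact search around $x=v_q+\lambda\nu_f$, breaking ties arbitrarily, and let $N$ be the number of irrelevant vectors among the top $k$. (The statement in FSS names $v_q$ as the center, while its proof uses $x$. The former is the case $\lambda=0$.)

*Normalized search* scales all vectors to unit length before measuring distance. Equivalently, it ranks documents $v$ by decreasing $\langle x,v/|v|\rangle$. *Dot product search* ranks by decreasing $\langle x,v\rangle$, and *unnormalized Euclidean search* by increasing $|x-v|$.

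**Intuition** We fix two documents and let the query be random. Once the documents have equal length, the irrelevant one wins only if noise carries the query across the hyperplane bisecting them. Just one coordinate of the noise points across this hyperplane, whereas $d-1$ Gaussian coordinates keep the documents apart. An error therefore requires one coordinate to be comparable to the combined length of $d-1$ others, and this condition describes a cone.

**Reduction to one pair** For any of the three rankings, let $p$ be the probability that a given irrelevant $z$ ranks at least as well as a given relevant $y$. Fix $k$ members of $R$ in advance. If $z$ is returned, one of these $k$ is left out, and $z$ ranks at least as well as that one. A union bound gives
$$\mathbb E N\le knp. \tag{2}$$

## 4 Theory

We begin with the theorem of FSS in its unit-norm setting.

**Theorem 1.** *In the model of Section 3, for all $\lambda,\gamma,\sigma\in[0,4/5]$ and $|R|\ge k$, normalized search satisfies*
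$$\mathbb E N\le 0.943^{d-1}kn.$$
*For $d\ge2$ it satisfies the stronger bound $\mathbb E N\le(8/9)^{d/2}kn$.*

For a standard vector $u\in\mathbb R^m$ and a fixed unit vector $e$, write
$$C_m(\varepsilon)=\Pr\big[\langle u,e\rangle\ge\varepsilon|u|\big].$$
This is the normalized area of a spherical cap. It does not depend on $e$ and is nonincreasing in $\varepsilon$. The following estimate has a three-sentence proof, given in Appendix A.

**Lemma 2.** *If $0\le\varepsilon\le1/\sqrt2$, then $C_m(\varepsilon)\le(1-\varepsilon^2)^{m/2}$.*

*Proof of Theorem 1.* For $d=1$ the claim follows from $N\le n$, so let $d\ge2$. Put $s=\sqrt{1+\gamma^2+\sigma^2}$, so that $Y=y/s$ is standard. Gaussian regression of $sx$ on $Y$ gives
$$sx=\alpha Y+\beta W,$$
where $Y,W,z$ are independent and standard, $\beta\ge0$, and
$$\alpha=1+\lambda\gamma\ge1,\qquad \beta^2=s^2(1+\lambda^2)-\alpha^2=(\lambda-\gamma)^2+\sigma^2+\lambda^2\sigma^2\le3\cdot\tfrac{16}{25}<2.$$

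Let $e=z/|z|$ and $h=|Y|e-Y$, which is almost surely nonzero. The vector $z$ ranks at least as well as $y$ exactly when $\langle x,h\rangle\ge0$. Since $|Y+h|=|Y|$, we have $\langle Y,h\rangle=-|h|^2/2$. So with $g=\langle W,h\rangle/|h|$, this event reads $2\beta g\ge\alpha|h|$. It forces $g>0$ and
$$\sqrt8\,g\ \ge\ |h|\ \ge\ |Y_\perp|,$$
where $Y_\perp$ is the component of $Y$, and hence of $-h$, orthogonal to $e$.

Given $(Y,z)$, the variable $g$ is $\mathcal N(0,1)$, so it is independent of $(Y,z)$. Given $z$, the vector $u=ge+Y_\perp$ is therefore standard in $\mathbb R^d$. The last display implies $|u|^2\le9g^2$, so $\langle u,e\rangle=g\ge|u|/3$. By Lemma 2,
$$p\le C_d(1/3)\le(8/9)^{d/2}<0.943^{d-1},$$
and (2) completes the proof. ∎

The same lemma handles unnormalized vectors. To state the result, set
$$a=2+\lambda^2,\qquad b=\sigma^2+(\lambda-\gamma)^2,\qquad c=\lambda(\lambda-\gamma),\qquad \rho=\frac{a-b}{\sqrt{(a+b)^2-4c^2}}.$$

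**Theorem 3.** *In the model of Section 3, let $\lambda,\gamma,\sigma\in[0,4/5]$ and $|R|\ge k$.*

*(a) Dot product search satisfies $\mathbb EN\le(8/9)^{(d+1)/2}kn\le0.943^{d-1}kn$.*

*(b) Unnormalized Euclidean search satisfies $\mathbb EN\le(40/41)^{d+1}kn$. At $\lambda=0$, $\gamma=\sigma=4/5$, the base $40/41$ cannot be lowered, even at the cost of a constant factor.*

*(c) For fixed $\lambda,\gamma,\sigma$, unnormalized Euclidean search satisfies $\mathbb EN\le0.943^{d-1}kn$ for all $d,k,n$ and $|R|\ge k$ if and only if $\sqrt{1-\rho^2}\le0.943$. This condition holds whenever (1) does.*

We prove the upper bounds here. The optimality claim in (b) and the necessity in (c) are proved in Appendix B.

*Proof of the upper bounds in Theorem 3.* Suppose the coordinate pairs of $A,B\in\mathbb R^d$ are i.i.d. centered jointly Gaussian pairs with correlation $r>0$. After rescaling, $B=rA+\sqrt{1-r^2}\,W$ with $A,W$ independent and standard. Put $g=-\langle W,A\rangle/|A|$, so that $(g,A)$ is standard in $\mathbb R^{d+1}$. Then
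$$\Pr[\langle A,B\rangle\le0]=\Pr\big[\sqrt{1-r^2}\,g\ge r|A|\big]=\Pr\big[g\ge r|(g,A)|\big]=C_{d+1}(r). \tag{3}$$

For dot product search, $p=\Pr[\langle x,y-z\rangle\le0]$, and the correlation is
$$\frac{1+\lambda\gamma}{\sqrt{(1+\lambda^2)(2+\gamma^2+\sigma^2)}}\ge\frac1{\sqrt{2\cdot4}}>\frac13.$$
Part (a) follows from (2), (3) and Lemma 2 with $\varepsilon=1/3$.

For Euclidean search, let $U=x-z$ and $V=x-y$. Their coordinates have variances $a$ and $b$ and covariance $c$. The coordinates of $U-V$ and $U+V$ thus have covariance $a-b$ and variances $a+b\mp2c$. These variances are positive because both vectors contain the independent term $-z$. The correlation is therefore $\rho$, and $b/a\le16/25$ gives
$$\rho\ge\frac{a-b}{a+b}\ge\frac9{41}.$$
Since $|U|^2-|V|^2=\langle U-V,U+V\rangle$, identity (3) yields
$$p=C_{d+1}(\rho). \tag{4}$$
Now apply (2) and Lemma 2, with $\varepsilon=9/41$ for (b) and $\varepsilon=\sqrt{1-0.943^2}$ for (c). Finally, (1) says $b/a\le1/2$, which gives $\rho\ge1/3$ and so $\sqrt{1-\rho^2}<0.943$. ∎

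## 5 Examples

**Normalized search** FSS illustrates its theorem with $d=384$, $n=10^9$ and $k=10$, obtaining at most $1.73$ irrelevant results in expectation. Theorem 1 confirms this for normalized search at every admissible parameter value, and lowers the figure to $1.51$.

**A counterexample without normalization** Keep $d=384$, and take $\lambda=0$, $\gamma=\sigma=4/5$ and $k=n=|R|=1$. Then $\rho=9/41$. For unnormalized Euclidean search, inequality (5) of Appendix B gives
$$\mathbb EN\ge\frac{(40/41)^{384}}{384\pi}>6\times10^{-8},\qquad\text{whereas}\qquad 0.943^{383}<2\times10^{-10}.$$
Here $x=v_q$, so the counterexample applies to either choice of search center.

## References

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pp. 1–58. Cambridge University Press, 1997.

Robert J. Durrant and Ata Kabán. Sharp generalization error bounds for randomly-projected classifiers. In *International Conference on Machine Learning*, 2013.

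FSS. *Filtered Semantic Search via Vector Arithmetic*. Manuscript.

Ata Kabán and Robert J. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.

Claude E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38:611–656, 1959.

Tvrtko Tadić, Cassiano Becker, and Jennifer Neville. Node similarities under random projections: Limits and pathological cases. arXiv:2404.10148, 2024.

Tomasz Tkocz. An upper bound for spherical caps. *American Mathematical Monthly*, 119:606–607, 2012.

## A Proof of Lemma 2

We follow Ball (1997).

**Lemma 2.** *If $0\le\varepsilon\le1/\sqrt2$, then $C_m(\varepsilon)\le(1-\varepsilon^2)^{m/2}$.*

*Proof of Lemma 2.* A standard vector has uniform direction, so $C_m(\varepsilon)$ is the fraction of the unit ball's volume occupied by points $u$ with $\langle u,e\rangle\ge\varepsilon|u|$. Each such point has $\langle u,e\rangle\ge\varepsilon|u|^2$, and hence
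$$|u-\varepsilon e|^2\le(1-2\varepsilon^2)|u|^2+\varepsilon^2\le1-\varepsilon^2.$$
These points therefore lie in a ball of radius $\sqrt{1-\varepsilon^2}$, whose volume is $(1-\varepsilon^2)^{m/2}$ times that of the unit ball. ∎

## B Lower Bound for Unnormalized Euclidean Search

None of the upper bounds depends on this appendix.

*Proof of the remaining claims in Theorem 3.* Take $k=n=|R|=1$. Ties have probability zero, so (4) gives $\mathbb EN=C_{d+1}(\rho)$. The angle between a uniform direction in $\mathbb R^{d+1}$ and a fixed axis has density proportional to $\sin^{d-1}t$ on $[0,\pi]$. With $\theta=\arccos\rho$,
$$\mathbb EN=\frac{\int_0^\theta\sin^{d-1}t\,dt}{\int_0^\pi\sin^{d-1}t\,dt}\ \ge\ \frac1\pi\int_0^\theta\sin^{d-1}t\,\cos t\,dt=\frac{(1-\rho^2)^{d/2}}{\pi d}. \tag{5}$$
For any constant $K$ and any $0<\tau<\sqrt{1-\rho^2}$, the right side exceeds $K\tau^d$ once $d$ is large. Taking $\tau=0.943$ proves the necessity in (c). At $\lambda=0$, $\gamma=\sigma=4/5$ we have $a=2$, $b=32/25$ and $c=0$. Hence $\rho=9/41$ and $\sqrt{1-\rho^2}=40/41$, which proves the optimality in (b). ∎
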